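# A Physarum Dynamics that Solves Semi-Definite Programs in $O(\sqrt n\log(n/\varepsilon))$ Euler Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Kamkari, Karrenbauer, Mehlhorn and Sharifi extended the Physarum dynamics to semi-definite programs (SDPs) with positive definite cost. They proposed two conductances and proved that the second leads to the optimum in continuous time from a strictly feasible start. For the Euler discretization they gave only experiments. We show that a scaled rank-one correction of their second conductance keeps the continuous guarantee and survives discretization. After a simple augmentation, Euler steps of size $1/4$ solve every feasible positive SDP of order $n$ to accuracy $\varepsilon$ in $O(\sqrt n\log(n/\varepsilon))$ iterations. No strictly feasible point has to exist. We also prove that neither of the original conductances achieves this bound, however the step sizes are chosen. With $L=\ln(1/\varepsilon)$, the worst-case number of steps is $\exp(\Omega(1/\varepsilon))$ for the first and exactly $\Theta(nL^2/\log L)$ for the second.

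## 1 Introduction

The slime mold Physarum polycephalum finds short paths by widening the tubes that carry much flow and letting the others decay. Tero, Kobayashi and Nakagaki [2] modelled it as a network whose conductances adapt to the current. A directed form of the model solves linear programs (LPs) with positive costs [3, 4]. Its Euler discretization does so as well, with step sizes that depend on the subdeterminants of the constraint matrix [4, 5]. Gao et al. [1] carried the differential equation over to matrices. We ask whether the discretization still works there, and how fast.

**Positive SDP.** We work with symmetric $n\times n$ matrices, the inner product $\langle M,M'\rangle=\operatorname{tr}(MM')$ and the Frobenius norm $\|\cdot\|$. A *positive SDP* is a problem
$$\mathrm{opt}=\min\{\langle C,X\rangle:\ \langle A_\ell,X\rangle=b_\ell\ \ (\ell\in[m]),\ X\succeq0\},\qquad C\succ0. \tag{1}$$
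We abbreviate the constraints as $\mathcal AX=b$. A feasible $X$ is *strictly feasible* if $X\succ0$, and its *gap* is $\langle C,X\rangle-\mathrm{opt}$. The sublevel sets of (1) are compact, so a feasible instance has an optimal solution $X^*$.

**Related Work.** The closest work is [1]. Its first ansatz is shown to stay positive definite when $C^{-1}$ is feasible. Its second ansatz is shown to stay positive definite and to approach the optimum from every strictly feasible point [1, Theorems 2.2–2.4]. These results concern continuous time.

The discretized second ansatz is the matrix version of Dikin's affine scaling method [6]. Muramatsu [7] showed that this method can converge to a non-optimal point with the usual step rules. Qian, Liao and Sun [8] obtained global convergence with an Armijo-type rule. Already for LPs, its trajectories can pass close to exponentially many vertices when started near the boundary [9]. Polynomial bounds are known for other search directions. Examples are the $O(nL^2)$ primal-dual method of Monteiro, Adler and Resende [10] and the $O(\sqrt nL)$ method of Renegar and Sondjaja [11], which optimizes over a quadratic cone in each step.

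We borrow several standard ideas. The integration in Section 6.1 is the usual one for Hessian gradient flows [15], also used in [1, 4]. Section 6.2 uses the proximity measure and Newton-step estimate of Roos and Vial [13], in matrix form. Summing the dual estimates, as in Section 5.1, goes back to Tseng and Luo [14]. Our augmentation is a big-$M$ construction with a bounding constraint, as in [16].

**Our contribution.** We give a third conductance within the framework of [1]. It is an explicit function of $X$ and $C$ alone. It has the guarantees of the second ansatz, and its plain Euler discretization converges at a geometric rate that depends only on $n$. The iteration stores only $X$ and needs no barrier parameter, line search or corrector step. It matches the classical bound for short-step interior point methods [12]; we do not claim a faster general SDP solver.

We complement this with lower bounds for both conductances of [1]. They hold for every choice of step sizes, and the one for the second ansatz is tight. All bounds count iterations in exact arithmetic.

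**Organization of the paper.** Section 2 states the results, and Section 3 collects facts common to all conductances. Sections 4 and 5 treat the two ansätze of [1]. Section 6 analyzes the third, and Section 7 turns it into an algorithm for all feasible positive SDPs. The last two sections do not depend on Sections 4 and 5.

## 2 Overview

**The general recipe and its discretization.** Let $\mathcal V=\operatorname{span}\{A_1,\dots,A_m\}$. A *conductance* assigns to each $X\succ0$ a self-adjoint positive definite map $G$ on symmetric matrices. At a strictly feasible $X$, the dynamics of [1] can be written as
$$\dot X=-G(S),\qquad\text{where } S=C-\sum_\ell p_\ell A_\ell\ \text{ is chosen so that } G(S)\perp\mathcal V. \tag{2}$$
The vanilla algorithm of [1] takes Euler steps
$$X_{k+1}=X_k+h_k\dot X_k,\qquad h_k>0.$$
We call such a sequence a *run* if all its iterates are positive definite. The two conductances of [1] are
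$$G_1(S)=\tfrac12(C^{-1}SX+XSC^{-1}),\qquad G_2(S)=XSX.$$

We compare conductances on one class of instances. A positive SDP is *normalized* if $C^{-1}$ is feasible and the matrices $A_\ell$ have a common kernel of dimension at least $n/2$. The first condition is the assumption made in [1] for $G_1$. The second can be arranged by appending a *free block*, that is, a diagonal block with identity cost that appears in no constraint. Section 7 reduces every feasible positive SDP to a normalized one.

Runs on normalized instances start at $X_0=C^{-1}$, whose cost is $n$. Such a run *reaches accuracy $\varepsilon$* when its gap is at most $\varepsilon n$.

**Third Ansatz.** We propose
$$G_3(S)=\omega\left(XSX-\frac{\langle S,X\rangle}{n+a}\,X\right),\qquad \omega=\frac{\langle C^{-1},X^{-1}\rangle}{n},\qquad a=\frac{\sqrt n}{10}. \tag{3}$$
This map is positive definite, since $\langle S,X\rangle^2\le n\|X^{1/2}SX^{1/2}\|^2$. Our main result is the following.

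**Theorem 2.1 (Informal).** *The conductance $G_3$ has these properties.*

1. *From every strictly feasible point of a positive SDP, the continuous dynamics stays strictly feasible and its gap tends to zero exponentially.*
2. *On a normalized SDP, Euler steps of size $1/4$ keep $X$ primal feasible and $p$ dual feasible. They reach accuracy $\varepsilon$ in $O(\sqrt n\log(1/\varepsilon))$ iterations.*
3. *After augmentation, they solve every feasible positive SDP, up to error $\varepsilon$ in cost and constraints, in $O(\sqrt n\log(n/\varepsilon))$ iterations.*

The formal statements are Theorems 6.1, 6.4 and 7.2. A rate in continuous time depends on the choice of clock, so the substance lies in statements 2 and 3.

**First and Second Ansatz.** Statement 2 fails for both earlier conductances, even if the step sizes are chosen with full knowledge of the instance.

**Theorem 2.2 (Informal).** *Let $n$ and $L=\ln(1/\varepsilon)$ exceed absolute constants. In the worst case over normalized SDPs of order $n$, the shortest run that reaches accuracy $\varepsilon$ has*

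1. *at least $\exp(\Omega(1/\varepsilon))$ steps for $G_1$;*
2. *$\Theta(nL^2/\log L)$ steps for $G_2$.*

Statement 1 is Theorem 4.1. Statement 2 combines Corollary 5.2 and Theorem 5.3.

All three results are governed by the second-order error of an Euler step, which pushes the iterate towards the curved boundary of the cone. Under $G_1$ the iterate can get exponentially close to that boundary while it still has to travel along it. Under $G_2$ the errors accumulate in $X^{-1}$. The rank-one term of $G_3$ damps the earlier errors in every step.

## 3 A General Recipe for Discrete SDP Physarum Dynamics

The difference of two feasible points $F,F'$ is orthogonal to $\mathcal V$. Hence
$$\langle Z,F-F'\rangle=\tau\langle C,F-F'\rangle\qquad\text{for all }Z\in\tau C+\mathcal V. \tag{4}$$
The next lemma is essentially contained in [1, Sections 3 and 4].

**Lemma 3.1.** *Let $X$ be strictly feasible. The matrix $S$ in (2) exists, is unique and depends smoothly on $G$. We have $\langle C,\dot X\rangle=-\langle S,G(S)\rangle$, and $\dot X=0$ exactly when $X$ is optimal. The step $\Delta=h\dot X$ minimizes*
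$$h\langle C,\Delta\rangle+\tfrac12\langle\Delta,G^{-1}(\Delta)\rangle\qquad\text{over }\Delta\perp\mathcal V.$$

*Proof.* The condition in (2) says that $S$ minimizes the positive definite form $\langle S,G(S)\rangle$ on $C+\mathcal V$. Since $\dot X\perp\mathcal V$, we have $\langle C,\dot X\rangle=\langle S,\dot X\rangle$. The velocity vanishes exactly when $C\in\mathcal V$, which is also the condition for a strictly feasible point to be optimal. Finally, the gradient of the displayed convex function at $h\dot X$ is $h(C-S)\in\mathcal V$. ∎

**Lemma 3.2.** *Let $G$ be $G_1$ or $G_2$. If $C$, $X$ and all $A_\ell$ have a common block diagonal form, then so does $\dot X$. On a direct sum of SDPs, a run from a block diagonal point consists of runs on the summands with the same step sizes, and the gaps add.*

*Proof.* The matrix $S\in C+\mathcal V$ is block diagonal, and $G$ acts block by block. In a direct sum, the direct sum of the individual matrices $S$ satisfies (2), so it is the unique solution. ∎

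In particular, a lower bound on the gap of all runs remains valid when a free block is appended.

## 4 First Ansatz

The following theorem concerns Euler steps only. It says nothing against the conjecture of [1] that the first ansatz converges in continuous time.

**Theorem 4.1.** *For $n\ge8$ and $0<\varepsilon\le1/512$ there is a normalized SDP of order $n$ on which every run with $G_1$ needs at least $64\varepsilon^2\exp(1/(256\varepsilon))$ steps to reach accuracy $\varepsilon$.*

*Proof.* Put $\xi=64\varepsilon\le1/8$. Consider the instance with $C=I_4$ and
$$X=\begin{pmatrix}1&w\\w&v\end{pmatrix}\oplus(x)\oplus(y),\qquad w+\xi x=\xi,\qquad(1-\xi)x+y=2-\xi,$$
where $X_{11}=1$ is the third constraint. The identity is feasible, and the cost is $3-\xi+v+\xi x$. The point with $x=0$, $w=\xi$, $v=\xi^2$ is feasible. So every feasible point with $x>1/2$ has gap larger than $\xi/2-\xi^2\ge\xi/4$.

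We compute the velocity. The matrices in $C+\mathcal V$ have the form
$$S=\begin{pmatrix}s&\sigma\\\sigma&1\end{pmatrix}\oplus(s_x)\oplus(s_y),\qquad s_x=\xi(1+2\sigma)+(1-\xi)s_y.$$
Write $\delta=v-w^2$ and $\kappa=(1/x+(1-\xi)^2/y)^{-1}\in(0,x)$. The equation $\dot X_{11}=0$ gives $s=-\sigma w$. We also have $\dot x=-xs_x$ and $\dot y=-ys_y=-(1-\xi)\dot x$. It follows that
$$\dot w=-\tfrac12\big(w+\sigma(1+\delta)\big),\qquad\dot v=-v-\sigma w,\qquad\dot x=-\xi\kappa(1+2\sigma).$$
The remaining constraint $\dot w=-\xi\dot x$ gives
$$\sigma=-\frac{w+2\xi^2\kappa}{1+\delta+4\xi^2\kappa}.$$

If $x\le1$, then $0\le w<\xi$, and so $-1/2\le\sigma\le0$. In that case $-\xi\le\dot x\le0$ and $\dot v-2w\dot w=-\delta(1-\sigma w)\le-\delta$. By induction, every run from the identity satisfies
$$0\le x_k-x_{k+1}\le\xi h_k,\qquad 0<\delta_{k+1}\le(1-h_k)\delta_k-\xi^2(x_k-x_{k+1})^2.$$
Hence $h_k<1$ and $\delta_k\le\exp(-\sum_{i<k}h_i)\le\exp(-(1-x_k)/\xi)$.

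Suppose $x_K\le1/2$, and let $j$ be the first index with $x_j\le3/4$. Then $x_j>3/4-\xi\ge5/8$. By the Cauchy–Schwarz inequality,
$$\frac1{64}\le K\sum_{k=j}^{K-1}(x_k-x_{k+1})^2\le\frac{K\delta_j}{\xi^2}\le\frac K{\xi^2}\exp\Big(-\frac1{4\xi}\Big).$$
This is the claimed bound on $K$.

Finally, take the direct sum of $\lfloor n/8\rfloor\ge n/16$ copies and fill up to order $n$ with a free block. The result is normalized. By Lemma 3.2, its gap exceeds $\xi n/64=\varepsilon n$ as long as $x_k>1/2$. ∎

## 5 Second Ansatz

### 5.1 Soundness and Convergence of the Discrete Second Ansatz

**Theorem 5.1.** *Let $X_0$ be strictly feasible and not optimal, and let $0<r<1$. Take $K$ Euler steps with $G_2$, choosing $h_k$ so that $D_k=h_kX_k^{1/2}S_kX_k^{1/2}$ has norm $r$. Then all iterates are strictly feasible, and their gaps $g_k$ satisfy*
$$\ln\frac{g_0}{g_K}\ge\frac{(Kr)^2}{\sqrt n\,Kr+R},\qquad R=\big(n+\langle X_0^{-1},X^*\rangle\big)\exp\Big(\frac{Kr^2}{1-r}\Big).$$

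*Proof.* We have $X_{k+1}=X_k^{1/2}(I-D_k)X_k^{1/2}\succ0$. Since $C\notin\mathcal V$, we have $S_k\ne0$ and $g_k>0$ throughout. Inverting the update gives
$$X_{k+1}^{-1}=X_k^{-1}+h_kS_k+E_k,\qquad E_k=X_k^{-1/2}D_k^2(I-D_k)^{-1}X_k^{-1/2}, \tag{5}$$
and $0\preceq E_k\preceq\frac{r^2}{1-r}X_k^{-1}$. Define
$$M_k=X_0^{-1}+\sum_{i<k}E_i,\qquad\tau_k=\sum_{i<k}h_i,\qquad u_k=\langle X_k^{-1},X^*\rangle,\qquad R_k=n+\langle M_k,X^*\rangle.$$
By (5), $X_k^{-1}-M_k\in\tau_kC+\mathcal V$. Pairing with $X^*-X_k$ and using (4) gives
$$u_k+\langle M_k,X_k\rangle+\tau_kg_k=R_k.$$
Thus $u_k\le R_k$. This yields $R_{k+1}\le(1+\frac{r^2}{1-r})R_k$, and therefore $R_K\le R$.

Next pair (5) with $X^*$. By (4), $h_k\langle S_k,X^*\rangle=\operatorname{tr}D_k-h_kg_k$. Summing over $k$ gives
$$\sum_{k<K}h_kg_k=\sum_{k<K}\operatorname{tr}D_k+\langle M_K,X^*\rangle-u_K\le\sqrt n\,Kr+R.$$
By Lemma 3.1, $g_k-g_{k+1}=r^2/h_k$. The Cauchy–Schwarz inequality now gives
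$$(Kr)^2\le\sum_{k<K}h_kg_k\cdot\sum_{k<K}\frac{g_k-g_{k+1}}{g_k}\le(\sqrt n\,Kr+R)\ln\frac{g_0}{g_K}.\qquad∎$$

**Corollary 5.2.** *Let $L=\ln(1/\varepsilon)\ge2$. On every normalized SDP, some run with $G_2$ reaches accuracy $\varepsilon$ within $K=\lceil4nL^2/\ln L+2\sqrt nL\rceil$ steps.*

*Proof.* We may assume that $X_0=C^{-1}$ is not optimal. Both $g_0$ and $\langle X_0^{-1},X^*\rangle=\mathrm{opt}$ are at most $n$. Take $r=2\sqrt nL/K$. Then
$$\frac{Kr^2}{1-r}=\frac{4nL^2}{K-2\sqrt nL}\le\ln L.$$
So $R\le2nL$, and Theorem 5.1 gives $\ln(g_0/g_K)\ge L$. ∎

### 5.2 A Matching Lower Bound

**Theorem 5.3.** *Let $n\ge4206$, $N=\lfloor(n-6)/42\rfloor$ and $0<\varepsilon\le1/2500$. There is a normalized SDP of order $n$ on which every run with $G_2$ that reaches accuracy $\varepsilon$ in $K$ steps satisfies*
$$\frac{20K}N\ln\frac{20K}N\ge\frac14\ln^2\frac1{2500\,\varepsilon}.$$
*In particular, $K=\Omega(nL^2/\log L)$ once $L$ exceeds an absolute constant.*

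**The instance.** Note that $N\ge100$ and $n\le50N$. Put $\xi=50\varepsilon\le1/50$ and
$$w_0=\xi(1+2/N),\qquad z_0=v_0=1,\qquad q_0=1+2/N+w_0^2.$$
Choose block diagonal constraints whose block diagonal solutions are
$$X=\begin{pmatrix}1&w&0\\w&q&z\\0&z&v\end{pmatrix}\oplus zI_N\oplus xI_{20N},\qquad x=40+q_0-q.$$
Write
$$y=z^2/v,\qquad\delta=q-w^2-y,\qquad\kappa=2y/\delta.$$
Then $\det X=\delta vz^Nx^{20N}$, and $X\succ0$ exactly when $\delta,v,z,x>0$.

Let $X_0$ be the point with the values above, so that $\delta_0=2/N$ and $\kappa_0=N$. Set $C=X_0^{-1}$. Differentiating $\ln\det X$ at $X_0$ shows that
$$\langle C,X\rangle=(N/2+1)(v-2\xi w)+\text{const}.$$
The point $w=2$, $q=4$, $z=v=0$ is feasible. So every feasible point with $w<1$ has gap larger than $\xi N\ge\varepsilon n$.

The instance has order $21N+3\le n/2$, and we fill up to order $n$ with a free block. By Lemma 3.2 we may ignore that block. Fix a run, and let $K$ be the first index with $w_K\ge1$. It suffices to bound this $K$.

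The run has to shrink $v$ before it can move $w$ far. We will see that doing the first task quickly makes $\delta$ small, and that a small $\delta$ makes the second task slow.

**One step.** We mark the next iterate by $+$ and increments by $\Delta$. Write
$$z^+=(1-\zeta)z,\qquad v^+=(1-\nu)v,\qquad\theta=\nu-\zeta,\qquad t=(N/2+1)h.$$
Let $d$ be the first-order change of $\delta$, so that
$$\Delta q=d+2w\Delta w-y(2\zeta-\nu). \tag{6}$$
The form $\langle\Delta,G_2^{-1}(\Delta)\rangle$ is the Hessian of $-\ln\det X$. By Lemma 3.1, the variables $(d,\Delta w,\nu,\zeta)$ therefore minimize
$$-t(v\nu+2\xi\Delta w)+\frac12\Big[\frac{d^2}{\delta^2}+\frac{2(\Delta w)^2}\delta+\kappa\theta^2+\nu^2+N\zeta^2+\frac{20N(\Delta q)^2}{x^2}\Big].$$
With $f=20N\Delta q/x^2$, the optimality conditions are
$$d=-f\delta^2,\qquad\Delta w=\delta(t\xi-fw),\qquad\kappa\theta+\nu=tv-fy,\qquad N\zeta-\kappa\theta=2fy. \tag{7}$$
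The last two imply
$$(N+\kappa)\theta=N\nu-2fy,\qquad(N+\kappa)(2\zeta-\nu)=(\kappa-N)\nu+4fy, \tag{8}$$
$$(N\kappa+N+\kappa)\nu=(N+\kappa)tv+(\kappa-N)fy. \tag{9}$$
In a run we have $\nu<1$. Put $\beta=\kappa\theta^2/(2(1-\nu))\ge0$. Expanding $y^+=y(1-\zeta)^2/(1-\nu)$ gives the exact updates
$$y^+=y(1+\nu-2\zeta)+\beta\delta,\qquad\delta^+=\delta(1-f\delta-\beta)-(\Delta w)^2. \tag{10}$$

**Lemma 5.4.** *For $0\le k\le K$, the sequence $v_k$ decreases, $w_k$ does not decrease, $\kappa_k\ge N$ and $\delta_k\le3/N$. Moreover,*
$$\sum_{k<K}|f_k|y_k\le N/8,\qquad\sum_{k<K}|f_k|\delta_k\le1/5.$$

*Proof.* We show by induction that every step $k<K$ satisfies
$$\nu>0,\qquad\Delta w\ge0,\qquad\Delta q\le2w\Delta w,\qquad\kappa^+\ge N.$$
At the start of step $k$ we know that $\kappa\ge N$ and $0<w<1$. Recall that $f$ has the sign of $\Delta q$.

If $f\ge0$, then (9) gives $\nu>0$ and (8) gives $2\zeta-\nu\ge0$. So (6) gives $0\le\Delta q\le2w\Delta w$.

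If $f<0$, then $\Delta w>0$ by (7), and $\Delta q<0$. Now (6) forces $2\zeta-\nu>0$, and (8) gives $\nu>0$. The first three claims thus hold in both cases.

It follows that $q-w^2=\delta+y$ has not increased so far, so it is at most $1.02$. For $i\le k$ we get $q_i<2.02$ and $x_i>39$. Monotonicity of $q-w^2$ and $w^2$ gives $\sum_{i<k}|\Delta q_i|\le2.02$.

The current step also has $|\Delta q|\le2.02$. For $f<0$ this follows from $q^+>0$. For $f\ge0$ it follows from $(\Delta w)^2<\delta\le1.02$, which holds by (10). Therefore
$$\sum_{i\le k}|f_i|\le\frac{20N\cdot5}{39^2}<\frac N{15},\qquad\sum_{i\le k}|f_i|y_i\le\frac N8. \tag{11}$$

It remains to prove $\kappa^+\ge N$. By (10) and the last equation of (7),
$$2y^+-N\delta^+\ge(2y-N\delta)(1-\zeta-f\delta).$$
So it suffices to show $\zeta+f\delta\le1$. By (11), $\kappa f\delta=2fy\le N/4$, and hence $f\delta\le1/4$. This settles the case $\zeta\le1/2$. If $\zeta>1/2$, then $\kappa\theta=N\zeta-2fy\ge N/4\ge\kappa f\delta$, so $\zeta+f\delta\le\zeta+\theta=\nu<1$. The induction is complete.

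Finally, (10) gives $1/\delta^+\ge1/\delta+f$. So $1/\delta_k\ge N/2-N/15>N/3$, and the last bound of the lemma follows from (11). ∎

*Proof of Theorem 5.3.* We first show that $v$ must shrink before $w$ passes $1/2$. By (9), $tv\le(N+1)\nu+|f|y$. We also have $\nu_i/v_i\le1/v_{i+1}-1/v_i$ and $\nu_k<1$, so $\sum_{i\le k}\nu_i/v_i\le2/v_k$. For $k<K$, Lemma 5.4 and (7) now give
$$\sum_{i\le k}t_i\le\frac{3N}{v_k},\qquad w_{k+1}\le2\xi+\frac{9\xi}{v_k}+\frac15.$$
Thus $w_{k+1}\le1/2$ whenever $v_k\ge50\xi$. So there is a first index $j$ with $v_j<50\xi$, and it satisfies $1\le j<K$ and $w_j\le1/2$. Put $H=\ln(\delta_0/\delta_j)$.

By (10), $\ln(\delta^+/\delta)\le-f\delta-\beta$. Hence
$$\sum_{k<j}\beta_k\le H+\frac15,\qquad\delta_k\le e^{1/5}\delta_j\quad(j\le k\le K). \tag{12}$$

*The steps after $j$.* By (10), (12) and Lemma 5.4,
$$\sum_{k=j}^{K-1}(\Delta w_k)^2\le\delta_j+\sum_{k=j}^{K-1}|f_k|\delta_k^2\le2\delta_j.$$
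These steps increase $w$ by at least $1/2$, so $1/4\le2K\delta_j$. Equivalently, $e^H\le16K/N$. With $\sigma=20K/N$ we obtain
$$0\le H+\tfrac15\le\ln\sigma. \tag{13}$$

*The steps before $j$.* We claim that $\kappa(1-\nu)\ge N/2$ in each step. This is clear if $\nu\le1/2$. Otherwise (8) gives $(N+\kappa)\theta>N/4$, so $\kappa\theta>N/8$. Since $\delta^+>0$, we have $\beta<6/5$. Therefore
$$\kappa(1-\nu)=\frac{(\kappa\theta)^2}{2\beta}>\frac{N^2}{154}>\frac N2.$$

Now consider $\rho=z/v$, which starts at $1$. The claim gives
$$\ln\frac{\rho^+}\rho\le\frac{|\theta|}{1-\nu}=\sqrt{\frac{2\beta}{\kappa(1-\nu)}}\le2\sqrt{\frac\beta N}.$$
On the other hand, $\rho_j^2=y_j/v_j\ge N\delta_j/(2v_j)\ge e^{-H}/(50\xi)$. The Cauchy–Schwarz inequality, (12) and (13) yield
$$\ln\frac1{50\xi}\le H+4\sqrt{\frac{K(H+1/5)}N}\le\ln\sigma+\sqrt{\sigma\ln\sigma}\le2\sqrt{\sigma\ln\sigma}.$$
Squaring proves the theorem. ∎

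## 6 Third Ansatz

Throughout this section $G=G_3$ and $\mu=\langle S,X\rangle/(n+a)$, so that
$$\dot X=-\omega(XSX-\mu X).$$
Up to a scalar factor, $G_3^{-1}$ is the Hessian of $(\det X)^{-1/a}$. This allows us to integrate the dynamics.

### 6.1 Soundness and Convergence in Continuous Time

**Theorem 6.1.** *Let $X_0$ be a strictly feasible point of a positive SDP. The solution of (2) with conductance $G_3$ exists and is strictly feasible for all $t\ge0$. Its gap $g(t)$ is nonincreasing, and $g(t)=O(e^{-ct})$ for some $c>0$. The constants may depend on the instance and on $X_0$.*

*Proof.* By Lemma 3.1, there is a unique maximal solution in the strictly feasible set, and its cost does not increase. Hence $X(t)$ is bounded. We may assume $g(0)>0$. We have
$$\frac d{dt}X^{-1}=\omega(S-\mu X^{-1}),\qquad\frac d{dt}\ln\det X=-a\omega\mu.$$
Put $\rho=(\det X_0/\det X)^{1/a}$ and $T(t)=\int_0^t\rho\,\omega$. Then $\frac d{dt}(\rho X^{-1})=\rho\omega S$, so $\rho X^{-1}-X_0^{-1}\in TC+\mathcal V$. By (4), every feasible $F$ satisfies
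$$\rho\big(\langle X^{-1},F\rangle-n\big)=\langle X_0^{-1},F-X\rangle+T\langle C,F-X\rangle. \tag{14}$$

Let $u=\langle X^{-1},X_0\rangle/n$. The ratio $\omega/u$ lies between two positive constants. Since $X$ is bounded, $u$ and $\rho$ are bounded away from zero. The inequality of arithmetic and geometric means gives $u\ge\rho^{a/n}$. Taking $F=X_0$ in (14) gives
$$n\rho(u-1)=T\big(g(0)-g\big)+O(1). \tag{15}$$
If $u\ge2$, this implies $\rho u=O(1+T)$. If $u<2$, then $\rho u\le2^{1+n/a}$. In both cases
$$\rho^{1+a/n}\le\rho u=O(1+T). \tag{16}$$
In particular $\dot T=O(1+T)$, so $T$ and $u$ are bounded on bounded time intervals. On such intervals $X$ stays in a compact subset of the strictly feasible set. The solution therefore exists for all time.

Since $\dot T$ is bounded away from zero, $T\to\infty$. Taking $F=X^*$ in (14) gives $Tg\le n\rho+O(1)$. With (16) this yields $g=O(T^{-a/(n+a)})$, so $g\to0$. Now (15) shows that $\dot T=\Omega(\rho u)=\Omega(T)$ for large $t$. Hence $T$ grows exponentially, and $g$ decays exponentially. ∎

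### 6.2 Soundness and Convergence of the Discrete Third Ansatz

For strictly feasible $X$, let $\Pi$ be the orthogonal projection onto $(X^{1/2}\mathcal VX^{1/2})^\perp$. Put
$$P=\Pi(I),\qquad Q=\Pi(X^{1/2}CX^{1/2}).$$
Following [13], we measure the distance of $X$ from the central path at parameter $\tau$ by
$$\operatorname{dist}(X,\tau)=\min_{Z\in\tau C+\mathcal V}\|I-X^{1/2}ZX^{1/2}\|=\|P-\tau Q\|.$$
We call the pair $(X,\tau)$ *centered* if $\tau\ge1$ and $\operatorname{dist}(X,\tau)\le1/20$. The number $\tau$ occurs only in the analysis. The first lemma shows that the factor $\omega$ in (3) recovers it up to a constant.

**Lemma 6.2.** *If the SDP is normalized and $(X,\tau)$ is centered, then*
$$\frac n2\le\|P\|^2\le n,\qquad\frac{10}{21}\le\frac\omega\tau\le\frac{41}{19}.$$

*Proof.* Let $U$ be the common kernel of the $A_\ell$, and let $J$ be the orthogonal projector onto $X^{-1/2}U$. Then $X^{1/2}A_\ell X^{1/2}J=0$, so $\Pi(J)=J$. Hence
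$$\|P\|\ge\frac{\langle I,J\rangle}{\|J\|}=\sqrt{\dim U}.$$
Clearly $\|P\|\le\|I\|=\sqrt n$.

Let $Z$ attain $\operatorname{dist}(X,\tau)$. Then $\frac{19}{20}X^{-1}\preceq Z\preceq\frac{21}{20}X^{-1}$, and so
$$\tfrac{19}{20}\,n\omega\le\langle Z,C^{-1}\rangle\le\tfrac{21}{20}\,n\omega.$$
The positive definite matrix $C^{-1/2}ZC^{-1/2}$ has eigenvalue $\tau$ on $C^{1/2}U$. Thus $\langle Z,C^{-1}\rangle\ge\tau n/2$. Since $C^{-1}$ is feasible, (4) also gives
$$\langle Z,C^{-1}\rangle=\langle Z,X\rangle+\tau\big(n-\langle C,X\rangle\big)\le\tfrac{21}{20}n+\tau n\le\tfrac{41}{20}\tau n.$$
The bounds on $\omega/\tau$ follow. ∎

The next lemma shows that a single Euler step both recenters the iterate and advances $\tau$.

**Lemma 6.3.** *Let the SDP be normalized, let $(X,\tau)$ be centered, and let $0<h\le1/4$. Then $S\succ0$ and $\langle S,X\rangle\le2n/\tau$. Moreover, $X^+=X+h\dot X$ is strictly feasible, and $(X^+,\tau^+)$ is centered for some*
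$$\tau^+\ge\Big(1+\frac h{50\sqrt n}\Big)\tau.$$

*Proof.* Write $\dot X=-\omega X^{1/2}BX^{1/2}$ with $B=X^{1/2}SX^{1/2}-\mu I$. Since $\dot X\perp\mathcal V$, we have $B=\Pi(B)=Q-\mu P$. The definition of $\mu$ gives
$$a\mu=\operatorname{tr}B=\langle P,Q\rangle-\mu\|P\|^2.$$
Put $W=P-\tau Q$, so that $\|W\|\le1/20$, and put $\gamma=1-\tau\mu$. Solving for $\mu$ yields
$$\gamma=\frac{a+\langle P,W\rangle}{\|P\|^2+a},\qquad\tau B=\gamma P-W.$$
We have $a=\sqrt n/10$ and $|\langle P,W\rangle|\le\sqrt n/20$. By Lemma 6.2, the denominator lies in $[n/2,\,11n/10]$. Therefore
$$\frac1{22\sqrt n}\le\gamma\le\frac3{10}. \tag{17}$$

To bound $B$, write
$$\tau B=\frac{a}{\|P\|^2+a}P-\Big(W-\frac{\langle P,W\rangle}{\|P\|^2+a}P\Big).$$
The map applied to $W$ in the bracket is self-adjoint with eigenvalues in $(0,1]$. So
$$\|\tau B\|\le\frac a{\|P\|}+\|W\|\le\frac{\sqrt2}{10}+\frac1{20}<\frac15. \tag{18}$$
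By (17) and (18), $\tau X^{1/2}SX^{1/2}=(1-\gamma)I+\tau B\succ0$. Also $\langle S,X\rangle=(n+a)(1-\gamma)/\tau\le2n/\tau$. This proves the claims about $S$.

Now let $s=h\omega/\tau$. Lemma 6.2 gives $10h/21\le s\le41/76<5/8$. The new iterate is
$$X^+=X^{1/2}(I-D)X^{1/2},\qquad D=s(\gamma P-W),\qquad\|D\|\le s/5.$$
It is therefore strictly feasible. Set $\tau^+=(1+s\gamma)\tau$. By (17), $s\gamma\ge h/(50\sqrt n)$, as required.

It remains to bound the new distance. Let $\lambda=1-s+s\gamma$, which lies in $[0,1-7s/10]$. Then
$$\Pi(I+D-\lambda W)=(1+s\gamma)(P-W)=\tau^+Q.$$
Hence $Z=X^{-1/2}(I+D-\lambda W)X^{-1/2}$ belongs to $\tau^+C+\mathcal V$. The matrix $(X^+)^{1/2}Z(X^+)^{1/2}$ is similar to $X^+Z$. It therefore has the same eigenvalues as the symmetric matrix
$$(I-D)^{1/2}(I+D-\lambda W)(I-D)^{1/2}=I-D^2-\lambda(I-D)^{1/2}W(I-D)^{1/2}.$$
Consequently
$$\operatorname{dist}(X^+,\tau^+)\le\|D\|^2+\lambda(1+\|D\|)\|W\|\le\frac{s^2}{25}+\frac{1-s/2}{20}\le\frac1{20},$$
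where the last inequality uses $s\le5/8$. ∎

**Theorem 6.4.** *On a normalized SDP, start at $X_0=C^{-1}$ and take Euler steps with $G_3$ and a fixed step size $0<h\le1/4$. Then every $X_k$ is strictly feasible, every $S_k$ is positive definite, and*
$$\langle C,X_k\rangle-\mathrm{opt}\le\langle S_k,X_k\rangle\le2n\Big(1+\frac h{50\sqrt n}\Big)^{-k}.$$

*Proof.* We have $\operatorname{dist}(C^{-1},1)=0$, so Lemma 6.3 applies inductively. By (4), the gap equals $\langle S_k,X_k-X^*\rangle$. This is at most $\langle S_k,X_k\rangle$, because $S_k\succ0$. ∎

**Remark 6.5.** In [1] the multiplier $p$ of (2) is suggested as a candidate dual solution. Here it is dual feasible in every iteration, and $\langle S,X\rangle=\langle C,X\rangle-b^Tp$ is the duality gap. So each iterate comes with a certificate of its accuracy.

## 7 The Algorithm

We now consider an arbitrary feasible positive SDP. We assume that a number $\eta>0$ with $\eta\ge\mathrm{opt}$ is given, together with an accuracy $\varepsilon\in(0,1)$.

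### 7.1 Augmentation

The augmentation in [1] adds one artificial variable, and its decay is observed experimentally. We add a second variable and a bounding constraint, which let us prove the decay. We also add a free block.

The new matrix $\bar X$ has order $\bar n=2n+4$. Its diagonal blocks are a matrix $X$ of order $n$, two scalars $\beta$ and $z$, and a matrix $Y$ of order $n+2$. With $\gamma=\varepsilon/2$, the cost matrix and the constraints are
$$\bar C=\frac C\eta\oplus(1)\oplus(1-\gamma)\oplus I_{n+2},$$
$$\mathcal AX+\beta\big(b-\mathcal A(\eta C^{-1})\big)=b,\qquad\frac{\langle C,X\rangle}\eta+z=n+\frac1{1-\gamma}.$$

**Lemma 7.1.** *The augmented SDP is normalized. If a feasible $\bar X$ has gap at most $\varepsilon^2/2$, then $\langle C,X\rangle\le\mathrm{opt}+\varepsilon\eta$ and $0\le\beta\le\varepsilon$.*

*Proof.* Substitution shows that $\bar C^{-1}$ is feasible. The block $Y$ has order $\bar n/2$ and appears in no constraint.

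After eliminating $z$, the objective is, up to an additive constant,
$$\gamma\langle C,X\rangle/\eta+\beta+\operatorname{tr}Y.$$
Since $\mathrm{opt}\le\eta$, the choice $X=X^*$, $\beta=0$, $Y=0$ extends to a feasible point. Hence
$$\gamma\langle C,X\rangle/\eta+\beta\le\gamma\,\mathrm{opt}/\eta+\varepsilon^2/2.$$
Both terms on the left are nonnegative, and the two bounds follow. ∎

### 7.2 Discretization

> **Algorithm 1: Physarum SDP solver with the third ansatz**
>
> 1. Form the augmented SDP and set $\bar X\gets\bar C^{-1}$.
> 2. Repeat $\lceil201\sqrt{\bar n}\ln(4\bar n/\varepsilon^2)\rceil$ times: solve (2) for $\bar S$, and set $\bar X\gets\bar X-\frac14G_3(\bar S)$. Here $G_3$ is formed from $\bar C$, $\bar X$ and $\bar n$.
> 3. Return the upper left $n\times n$ block $X$.

**Theorem 7.2.** *For every feasible positive SDP, Algorithm 1 performs $O(\sqrt n\log(2n/\varepsilon))$ iterations, each solving one linear system of order $m+1$ for the multipliers. It returns $X\succ0$ with*
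$$\langle C,X\rangle\le\mathrm{opt}+\varepsilon\eta,\qquad\|\mathcal AX-b\|_2\le\varepsilon\,\|\mathcal A(\eta C^{-1})-b\|_2.$$

*Proof.* We have $\ln(1+1/(200\sqrt{\bar n}))\ge1/(201\sqrt{\bar n})$. By Theorem 6.4 with $h=1/4$, the final $\bar X$ is strictly feasible and has gap at most $\varepsilon^2/2$. The claim follows from Lemma 7.1 and the identity $\mathcal AX-b=\beta(\mathcal A(\eta C^{-1})-b)$. ∎

To reach prescribed absolute errors, it suffices to scale $\varepsilon$ down. A crude bound $\eta$ and large constraint matrices therefore affect the iteration count only logarithmically. The free block is used in Lemma 6.2, and we do not know whether the same iteration bound can be reached without it.
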